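# Safe Radii and Optimal Samplers for Coverage-Validity-Aware Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coverage-validity-aware surrogate of Bui, Nguyen, Yue and Nguyen replaces a black-box classifier by a hyperplane fitted to the moments of locally sampled points. An ambiguity radius moves this hyperplane toward the favorable class. We ask how large the radius must be before the surrogate's approvals can be trusted, and whether another sampler would need less. For the Fisher–Rao surrogate with uniform sampling from a ball in $\mathbb R^d$, $d\ge3$, the critical radius is exactly $\log\frac{(d+1)(d+2)}{d+5}$. From this radius on, for every black box, the probability of a false approval is at most an absolute constant times the relative error of the best linear classifier. Below it, this probability can stay bounded away from zero while that error tends to zero. Over all samplers, the least radius that makes every recourse valid for every linear classifier is $\log\frac{d(d-1)}{d+3}$. It is attained only by affine images of the uniform distribution on a sphere. In particular, a distribution under which the minimax probability machine recovers every halfspace exists if and only if $d\le3$.

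## 1. Introduction

An applicant who is refused a loan by a classifier may ask what would reverse the decision. Algorithmic recourse answers with a modified input that should be approved. For linear classifiers, such an input can be computed under realistic actionability constraints [21] and protected against parameter changes [19, 20]. For a nonlinear black box, one usually fits a local linear surrogate first [15, 18]. The recommendation is then useful only if the black box approves what the surrogate approves.

Bui, Nguyen, Yue and Nguyen [4] designed the coverage-validity-aware surrogate (CVAS) for this purpose. It is a minimax probability machine (MPM) [14], a rule whose Gaussian form goes back to [1], trained on points sampled near the decision boundary. Each class covariance may vary in an ambiguity set. For the Fisher–Rao and LogDet sets, they prove that enlarging the radius of the unfavorable class increases a Mahalanobis score called validity. This monotonicity does not identify a radius at which the black box agrees with the surrogate's approvals, and they select the radius by benchmarking.

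Related theory does not supply such a radius. Garreau and von Luxburg [7] analyze LIME on linear black boxes. Yueksel [22] characterizes the validity of gradient steps through the curvature of a smooth score, whereas CVAS observes only labels. Under elliptical designs, many estimators find the right slope [16], but our question also concerns the intercept. In learning theory, the label-weighted mean approximates the best origin-centered halfspace up to a logarithmic factor [12], and localization removes that factor [2]. One-sided errors are studied in [11], and relative errors for halfspaces in [5]. These works concern other algorithms. To our knowledge, no guarantee relative to the best halfspace, and no necessary radius, was known for CVAS or the MPM.

### 1.1. Can the Surrogate's Approvals Be Trusted?

The construction in [4] involves two choices: the local sampler and the ambiguity radius. We ask:

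> *Which samplers and radii ensure that, when the black box is linear or nearly linear, the surrogate makes no false approvals or almost none?*

One might expect a zero radius to suffice, since a linear model needs no approximation. This is true for a hyperplane through the center of a sampling ball. However, the MPM chooses its intercept by equalizing two Mahalanobis distances, which biases it when the classes have unequal sizes. Centering the ball on the decision boundary, as in [4], does not remove the problem. A nearly linear model whose boundary passes through the center need not be close to any hyperplane through the center.

### 1.2. Contributions

We work with population moments and obtain the following results.

- **Exact safe radii.** For the ball and the sphere, and for all four divergences in [4], we find the least radius that excludes false approvals for every linear model (Theorem 3.1).
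- **Optimal samplers.** With no symmetry assumption, we show that a safe Fisher–Rao surrogate forces the sampler to be elliptical. The sphere is optimal among all samplers and the ball among log-concave ones, uniquely up to affine maps (Theorem 4.1). Exact recovery is possible only in dimensions at most three (Corollary 4.2).
- **A sharp guarantee for arbitrary black boxes.** For the sampler of [4], the same critical radius separates a dimension-free bound on false approvals from the failure of every bound that vanishes with the nonlinearity (Theorem 5.1). A margin against model shifts follows (Corollary 5.2).

Section 2 defines safety, and Section 3 computes the safe radii. Section 4 optimizes the sampler, Section 5 treats nonlinear models, and Section 6 evaluates the formulas. The appendix contains the proofs.

## 2. Safe Linear Surrogates

A *sampler* is a probability distribution $\nu$ on $\mathbb R^d$ that has finite second moments and gives zero mass to every hyperplane. Let $X\sim\nu$. A black box $f$ is described by its favorable region, a Borel set $S$ with $0<\nu(S)<1$. We index $S$ and its complement by $y=+$ and $y=-$, identified with $\pm1$.

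Class $y$ has probability $p_y$, mean $\mu_y$ and covariance $\Sigma_y\succ0$. Put $s_y(w)=\sqrt{w^\top\Sigma_yw}$ and $a=\mu_+-\mu_-$. As in [4], we assume $a\neq0$. The worst-case standard deviations at radii $\rho_y\ge0$ are [4, Section 4]

$$
\tau_y(w)=\begin{cases}
e^{\rho_y/2}s_y(w)&\text{(Fisher–Rao)},\\
\sqrt{c_y}\,s_y(w),\quad c_y\ge1,\ \ c_y-1-\log c_y=\rho_y&\text{(LogDet)},\\
\big(s_y(w)^2+\sqrt{\rho_y}\,\|w\|^2\big)^{1/2}&\text{(Quadratic)},\\
s_y(w)+\rho_y\|w\|&\text{(Bures)}.
\end{cases}
$$

In the last line, $\rho_y$ bounds the square root of the Bures divergence. The surrogate approves the halfspace $H_\theta=\{x:w^\top x\ge b\}$, where

$$
w\in\arg\max_{w\ne0}\frac{a^\top w}{\tau_+(w)+\tau_-(w)},\qquad
b=\frac{\tau_-(w)\,w^\top\mu_++\tau_+(w)\,w^\top\mu_-}{\tau_+(w)+\tau_-(w)}.\tag{1}
$$

The denominator is strictly convex and coercive on $\{a^\top w=1\}$. Hence $H_\theta$ is unique and depends continuously on the moments.

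The Fisher–Rao surrogate commutes with invertible affine maps. It depends on the radii only through

$$
\rho=\rho_--\rho_+,\qquad \lambda=e^{\rho/2},
$$

and we call $\rho$ its radius. The choice $\rho=0$ gives the nominal CVAS, which is the MPM. The coverage and validity of the Fisher–Rao surrogate are

$$
\mathrm{Co}=\frac{w^\top\mu_+-b}{s_+(w)}=\max_{w'\neq0}\frac{a^\top w'}{s_+(w')+\lambda s_-(w')},\qquad
\mathrm{Va}=\frac{b-w^\top\mu_-}{s_-(w)}=\lambda\,\mathrm{Co}.\tag{2}
$$

**Definition 2.1 (False approvals and safety).** The *false approval probability* is $\mathrm{FA}(f)=\nu(H_\theta\setminus S)$. A surrogate with fixed radii is *safe for* $\nu$ if $H_\theta\subseteq S$ for every closed halfspace $S$ with $0<\nu(S)<1$.

Safety means that every recourse computed from the surrogate of a linear model is valid, whatever the input, the cost and the actionability constraints.

For a unit vector $u$, write $H_{u,t}=\{x:u^\top x\ge t\}$ and $Z=u^\top X$. For the model $S=H_{u,t}$, define

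$$
e_+=\mathbb E[Z-t\mid Z\ge t],\quad e_-=\mathbb E[t-Z\mid Z<t],\quad s_y=s_y(u),\quad L(t)=\frac{e_-/s_-}{e_+/s_+}.
$$

Thus $L(t)$ is the validity of the *true* boundary divided by its coverage.

**Proposition 2.2 (Intercept bias).** *If $\nu$ is spherically symmetric, each of the four surrogates of $H_{u,t}$ has slope $u$. For any sampler, if $w=u$, then*

$$
b-t=\frac{\tau_-(u)\,e_+-\tau_+(u)\,e_-}{\tau_+(u)+\tau_-(u)}.\tag{3}
$$

*In that case, the Fisher–Rao surrogate has $b\ge t$ if and only if $\lambda\ge L(t)$.*

## 3. Safe Radii for the Ball and the Sphere

For $n\ge3$, put

$$
\lambda_n=\sqrt{\frac{n(n-1)}{n+3}}.
$$

**Theorem 3.1 (Safe radii).** *Let $\nu$ be uniform on a ball or a sphere of radius $r$ in $\mathbb R^d$. Set $n=d+2$ for the ball and $n=d$ for the sphere, and assume $n\geq3$. The Fisher–Rao surrogate is safe if and only if $\rho\ge\log\lambda_n^2$. When $\rho_+=0$, the other surrogates are safe if and only if*

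$$
\rho_-\ge\begin{cases}
\lambda_n^2-1-\log\lambda_n^2&\text{(LogDet)},\\
r^4(\lambda_n^2-1)^2/n^2&\text{(Quadratic)},\\
r(\lambda_n-1)/\sqrt n&\text{(Bures)}.
\end{cases}
$$

Below the threshold, some linear model has a surrogate boundary that is parallel to the true one and lies entirely in the rejected region. Every projection onto that boundary is an invalid recourse.

Safety is not achieved by rejecting nearly everything. The surrogate always approves $\mu_+$. For a linear model and the ball, Grünbaum's inequality [8] then shows that it approves at least a fraction $1/e$ of the favorable part of the ball.

Theorem 3.1 rests on Proposition 2.2 and the next result. With center $0$ and $r=\sqrt n$, the variable $Z$ has variance one and density

$$
g(z)\propto(1-z^2/n)^{(n-3)/2},\qquad |z|<\sqrt n.\tag{4}
$$

For this density, let $K_n(t)=e_+/s_+$. Its reciprocal is the residual coefficient of variation of reliability theory, for which general monotonicity criteria are given in [9]. We give a direct proof by a version of the density-crossing method [13].

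**Proposition 3.2 (Coverage of the true boundary).** *We have $K_3\equiv\sqrt3$. For $n>3$, the function $K_n$ decreases strictly from $\sqrt n$ to $\sqrt{(n+3)/(n-1)}$ on $(-\sqrt n,\sqrt n)$. Hence $L(t)=K_n(-t)/K_n(t)$ increases strictly from $1/\lambda_n$ to $\lambda_n$. For all $n\ge3$, we also have $s_y\le1$.*

Since $L(0)=1$, for $n>3$ the nominal surrogate of a linear model makes false approvals exactly when the favorable class is the minority. For a known class proportion, the radius $2\log L(t)$ removes the bias. The threshold in Theorem 3.1 is the worst case over all proportions.

## 4. Optimal Samplers

Could a better sampler remove the need for a positive radius? We now allow every sampler, including asymmetric and singular ones. Call $\nu$ *elliptical* if it is an invertible affine image of a spherically symmetric distribution.

**Theorem 4.1 (Rigidity and optimality).** *Let $d\ge3$, and suppose that the Fisher–Rao surrogate with radius $\rho$ is safe for $\nu$.*

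1. *The sampler $\nu$ is elliptical and has bounded support.*
2. *We have $\rho\ge\log\frac{d(d-1)}{d+3}$. Equality forces $\nu$ to be an affine image of the uniform distribution on a sphere.*
3. *If $\nu$ is log-concave, then $\rho\ge\log\frac{(d+1)(d+2)}{d+5}$. Equality forces $\nu$ to be uniform on a solid ellipsoid.*

Both bounds are attained, by Theorem 3.1. No finite radius is safe for a Gaussian, a cube or an $\ell_1$-ball. The theorem also covers the LogDet surrogate, with $\rho=\log(c_-/c_+)$.

The proof turns the optimality conditions of (1) into a differential equation in the threshold $t$. We show that its only admissible solution is zero, which leads to Eaton's characterization of spherical distributions [6].

**Corollary 4.2 (Exact recovery).** *A sampler on $\mathbb R^d$ under which the MPM returns $H_\theta=S$ for every closed halfspace $S$ with $0<\nu(S)<1$ exists if and only if $d\le3$. For $d=3$, these samplers are exactly the invertible affine images of the uniform distribution on a sphere.*

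The three-dimensional example comes from Archimedes' theorem that a coordinate of a uniform point on the sphere is uniformly distributed.

Safety also constrains the surrogate outside the support of $\nu$. For log-concave samplers, dropping this requirement saves at most an additive constant.

**Proposition 4.3 (Safety on the support).** *Let $d\ge4$ and let $\nu$ be log-concave. If the Fisher–Rao surrogate has $\mathrm{FA}(f)=0$ for every linear model $f$, then $\nu$ has bounded support and $\rho\ge\log(d/3)$.*

The ball needs a radius of at most $\log d$. It is therefore within $\log3$ of the best log-concave sampler under this weaker requirement too.

## 5. Nonlinear Models and Recourse Robustness

We return to the uniform distribution on a ball and let the black box be arbitrary. Its *nonlinearity* is the error of the best linear classifier divided by that of the best constant classifier:

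$$
\mathrm{NL}(f)=\inf_{u,t}\frac{\nu(S\,\triangle\,H_{u,t})}{\min\{p_+,p_-\}}.
$$

**Theorem 5.1 (Sharp threshold for arbitrary black boxes).** *There is an absolute constant $C$ such that the following holds for the Fisher–Rao surrogate, whenever $d\ge3$ and $\nu$ is uniform on a ball in $\mathbb R^d$.*

1. *If $\rho\ge\log\frac{(d+1)(d+2)}{d+5}$, then every black box satisfies*
$$\mathrm{FA}(f)\le C\cdot\mathrm{NL}(f).$$
2. *If $\rho<\log\frac{(d+1)(d+2)}{d+5}$, there are black boxes $f_k$ with $\mathrm{NL}(f_k)\to0$ and $\lim_k\mathrm{FA}(f_k)>0$. They share a rejected input $x_0$ and a favorable prototype for which the line search of [4] returns the center of the ball. For large $k$, the $\ell_1$- and $\ell_2$-projections of $x_0$ onto $H_\theta$ are rejected by $f_k$.*

Part 1 assumes nothing about smoothness, class balance or the position of the ball. Its linear rate cannot be improved. If a small set near the pole is removed from a central halfspace, the surrogate still approves that set, so $\mathrm{FA}\ge\mathrm{NL}/3$. A normalization by class size is also needed. A tiny favorable ball touching the center has a tiny unnormalized error. Yet its surrogate approves $\mu_+$, and hence at least about half of the sampling ball.

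Theorem 5.1 bounds a probability. Under a stronger hypothesis, its proof also controls each individual recourse.

**Corollary 5.2 (Margin against model shifts).** *There is an absolute constant $c>0$ with the following property. In the setting of Theorem 5.1(1), let the ball have radius $r$, and suppose that*

$$
\tfrac14\le\nu(H_{u,t})\le\tfrac34,\qquad \nu(S\,\triangle\,H_{u,t})\le\frac{c}{\sqrt d\,\log d}.
$$

*Then every point $x$ of the ball approved by the surrogate satisfies $u^\top x\ge t+cr/\sqrt d$. Any recourse in the ball is thus valid for every present or future model that approves this shifted halfspace within the ball.*

The examples in Theorem 5.1(2) have thin spikes. In high dimension, a fixed radius fails even for round and nearly flat boundaries.

**Counterexample 5.3.** Fix $\rho$. Let $L_\infty$ be the function $L$ for a standard normal $Z$. Since $L_\infty(t)\to\infty$ as $t\to\infty$, we can fix $t>0$ with $L_\infty(t)>\lambda$. Sample from the ball of radius $\sqrt n$ about the origin, where $n=d+2$, and let

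$$
S=\{x:u^\top x\ge t\|x\|^2/n\}.
$$

This is a ball whose boundary passes through the origin. Its radius is $\sqrt n/(2t)$ times the sampling radius.

As $d\to\infty$, we have $Z\Rightarrow\mathcal N(0,1)$ with $Z^2$ uniformly integrable, and $\|X\|^2/n\to1$ in probability. By symmetry the slope is $u$, and by (1) and (3) the intercept converges to some $b_\infty<t$. Therefore $\mathrm{NL}(f)\to0$, whereas $\mathrm{FA}(f)\to\Phi(t)-\Phi(b_\infty)>0$, with $\Phi$ the normal distribution function. For $\rho=0$ and $t=1$, we get $b_\infty\approx0.87$, and about 17% of the surrogate's approvals are false.

## 6. Numerical Illustration

The table evaluates the least safe $\rho_-$ from Theorem 3.1, with $\rho_+=0$ and $r=1$.

| $d$ | Fisher–Rao, sphere | Fisher–Rao, ball | LogDet, ball | Quadratic, ball | Bures, ball |
|---|---|---|---|---|---|
| 3 | 0 | 0.92 | 0.58 | 0.09 | 0.26 |
| 4 | 0.54 | 1.20 | 1.13 | 0.15 | 0.34 |
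| 10 | 1.93 | 2.17 | 5.63 | 0.42 | 0.57 |
| 20 | 2.80 | 2.92 | 14.56 | 0.63 | 0.70 |
| 100 | 4.57 | 4.59 | 92.53 | 0.91 | 0.88 |

The tables in [4] use the Fisher–Rao radius $1$ for actionable recourse and $10$ for projection-based recourse. For the ball, the first is safe only when $d\le3$. The second is safe up to about $22{,}000$ dimensions.

## 7. Conclusions

The ambiguity radius of CVAS was introduced to hedge against future models. Our results show that it also corrects a bias against the present model, and that no sampler removes this bias in dimension four or higher. The necessary Fisher–Rao radius is $\log d-o(1)$, and we have determined it exactly. For the ball, the radius required by linear models also controls false approvals for every black box.

We have not treated the error from estimating the moments, and we have not optimized the constants in Section 5. The best constant in Proposition 4.3 also remains open.

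## Appendix A. Proofs

We write $[z]^+=\max\{z,0\}$, and $\mathbb E_y$ for expectation given class $y$. Matrix norms are operator norms. A sampler is *isotropic* if it has mean zero and identity covariance.

### A.1. Proof of Section 2

**Proof of Proposition 2.2.** Place the center of symmetry at the origin. Every orthogonal map fixing $u$ preserves both classes, and hence the objective in (1). The unique maximizing direction is fixed by all these maps. It equals $u$ because $a^\top u>0$. Substituting $u^\top\mu_y=t+ye_y$ into (1) gives (3). $\square$

### A.2. Proofs of Section 3

**Proof of Proposition 3.2.** For $n=3$, the conditional law of $Z-t$ given $Z\geq t$ is uniform on an interval starting at zero. Thus $K_3=\sqrt3$.

Let $n>3$ and $\alpha=(n-3)/2$. Let $g_t$ be the density of $(Z-t)/e_+$ given $Z\ge t$. Its moments of orders zero, one and two are $1$, $1$ and $1+K_n(t)^{-2}$. On $(0,\infty)$ we have $g_t=([q_t]^+)^\alpha$, where $q_t$ is a concave quadratic with roots $(\pm\sqrt n-t)/e_+$.

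If $K_n(t)=K_n(t')$, these three moments agree, so

$$
\int_0^\infty(q_t-q_{t'})(g_t-g_{t'})\,dz=0.
$$

The integrand is nonnegative, and both quadratics are positive near zero. They therefore coincide on an interval, and hence everywhere. The ratio of their roots gives $t=t'$. So $K_n$ is continuous and injective, hence strictly monotone.

As $t\downarrow-\sqrt n$, we have $e_+\to\sqrt n$ and $s_+\to1$. As $t\uparrow\sqrt n$, the conditional law of $(Z-t)/(\sqrt n-t)$ tends to $\mathrm{Beta}(1,\beta)$ with $\beta=(n-1)/2$. The squared mean of this law divided by its variance is $(\beta+2)/\beta=(n+3)/(n-1)$. This is less than $n$, so $K_n$ decreases.

Finally, for every $n\ge3$, the density (4) satisfies $((n-z^2)g)'=-(n-1)zg$. Multiplying by $z-t$ and integrating over $[t,\sqrt n]$ gives

$$
\mathbb E_+[n-Z^2]=(n-1)\,\mathbb E_+[Z(Z-t)].\tag{5}
$$

Expanding both sides yields

$$
e_+^2+s_+^2+\frac{n+1}{n}\,te_+=1-\frac{t^2}{n}.\tag{6}
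$$

Thus $s_+^2=1-(e_++t)(e_++t/n)$. Both factors are positive, because $e_+>0$ and $e_++t=\mathbb E_+Z>0$. Hence $s_+\le1$, and $s_-\le1$ by symmetry. $\square$

**Proof of Theorem 3.1.** Center $\nu$ at the origin. By Proposition 2.2, safety means that

$$
\frac{\tau_-(u)/s_-}{\tau_+(u)/s_+}\ge L(t)\qquad\text{for all }|t|<r.
$$

By Proposition 3.2 and scaling, $L(t)\le\lambda_n$ and $s_-\le r/\sqrt n$. Both bounds are approached as $t\uparrow r$. In the four cases, the condition reads

$$
\lambda\ge L,\qquad c_-\ge L^2,\qquad \sqrt{\rho_-}\ge s_-^2(L^2-1),\qquad \rho_-\ge s_-(L-1).
$$

Taking suprema over $t$ gives the thresholds. $\square$

### A.3. Proofs of Section 4

**Proof of Theorem 4.1.** By affine equivariance, assume that $\nu$ is isotropic. The inclusion $H_\theta\subseteq H_{u,t}$ forces the slope to be $u$, and then (3) gives $L(t)\le\lambda$. The complementary halfspace gives $1/L(t)\le\lambda$. Hence $\lambda\ge1$, and $L\equiv1$ if $\lambda=1$.

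*Step 1: spherical symmetry.* Fix orthonormal vectors $u,v$, and put $Z=u^\top X$ and $Y=v^\top X$. The set $I=\{t:0<\mathbb P(Z\ge t)<1\}$ is an open interval. Since $\mathbb EY=\mathbb E[YZ]=0$, we may define

$$
G(t)=\mathbb E\big[Y[t-Z]^+\big]=\mathbb E\big[Y[Z-t]^+\big].
$$

The variable $Z$ has no atoms, so $G$ is continuously differentiable, with $G'(t)=\mathbb E[Y\mathbf 1_{Z<t}]$. For the model $H_{u,t}$ with $t\in I$, we have $\mathbb E_yY=-yG'/p_y$ and $\mathbb E_y[Y(Z-t)]=yG/p_y$. Therefore

$$
v^\top a=-\frac{G'}{p_+p_-},\qquad v^\top\Sigma_yu=\frac{yG+e_yG'}{p_y}.
$$

Define

$$
D_y=\frac{v^\top\Sigma_yu}{s_y}-s_y\frac{v^\top a}{u^\top a}
=\frac{yG}{p_ys_y}+\left(\frac{e_y}{p_ys_y}+\frac{s_y}{p_+p_-(e_++e_-)}\right)G'.
$$

Stationarity of (1) at $u$ in the direction $v$ gives $D_++\lambda D_-=0$. For the complementary halfspace, it gives $\lambda D_++D_-=0$.

If $\lambda>1$, then $D_+=D_-=0$. Since $p_+s_+D_++p_-s_-D_-$ is a positive multiple of $G'$, we obtain $G'=0$ on $I$.

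If $\lambda=1$, then $e_+/s_+=e_-/s_-=:\kappa(t)$. The equation $D_++D_-=0$ becomes

$$
G'=\frac{\kappa^2}{1+\kappa^2}\left(\frac{p_+}{e_-}-\frac{p_-}{e_+}\right)G.
$$

Let $B(t)=\mathbb E[([t-Z]^+)^2]=p_-(e_-^2+s_-^2)$, so that $B'=2p_-e_-$. Then

$$
(G^2)'\le\frac{2\kappa^2}{(1+\kappa^2)e_-}\,G^2=\frac{B'}{B}\,G^2.
$$

Thus $G^2/B$ is nonincreasing on $I$. By Cauchy–Schwarz, $G^2/B\le\mathbb E[Y^2\mathbf 1_{Z<t}]$, which tends to zero as $t\downarrow\inf I$. Hence $G=0$ on $I$.

In both cases $\mathbb E[Y\mathbf 1_{Z<t}]=0$ for all $t$, that is, $\mathbb E[v^\top X\mid u^\top X]=0$. As in [6], the characteristic function $\phi$ of $X$ then satisfies $v^\top\nabla\phi(su)=0$ for all $s$ and all orthonormal $u,v$. So $\phi$ is constant on spheres, and $\nu$ is spherically symmetric.

*Step 2: the lower bounds.* Write $X=RU$ in distribution, with $R>0$ independent of $U$. For parts 1 and 2, take $n=d$ and $U$ uniform on the sphere of radius $\sqrt n$. For part 3, the density of $X$ is radially nonincreasing, so it is a mixture of uniform densities on balls. We then take $n=d+2$ and $U$ uniform on the ball of radius $\sqrt n$. In both cases $\mathbb ER^2=1$. Let $R_*=\operatorname{ess\,sup}R\in[1,\infty]$.

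Fix $0<t<R_*\sqrt n$, and put $k=K_n(t/R_*)$, with $t/\infty=0$. Whenever $R\sqrt n>t$, Proposition 3.2 gives $K_n(t/R)\le k$. Hence, almost surely,

$$
\mathbb E\big[[Z-t]^+\mid R\big]\le\frac{k}{\sqrt{1+k^2}}\;\mathbb P(Z>t\mid R)^{1/2}\;\mathbb E\big[([Z-t]^+)^2\mid R\big]^{1/2}.
$$

Taking expectations and applying Cauchy–Schwarz gives $e_+^2\le\frac{k^2}{1+k^2}(e_+^2+s_+^2)$, that is, $e_+/s_+\le k$. Safety now implies

$$
e_-/s_-\le\lambda K_n(t/R_*).
$$

As $t\uparrow R_*\sqrt n$, the left side tends to $R_*\sqrt n$, while the right side stays bounded. So $R_*<\infty$, and passing to the limit gives $\lambda\ge R_*\lambda_n$. Equality $\lambda=\lambda_n$ forces $R_*=1$, and hence $R=1$ almost surely. $\square$

**Proof of Corollary 4.2.** Exact recovery implies safety at $\rho=0$. Theorem 4.1 excludes this for $d\ge4$ and leaves only the stated samplers for $d=3$. Conversely, for $d\le3$, project the uniform distribution on the sphere in $\mathbb R^3$ onto the first $d$ coordinates. This is a spherically symmetric sampler with uniform one-dimensional marginals. Thus $L\equiv1$, and Proposition 2.2 gives $w=u$ and $b=t$. Affine equivariance covers its affine images. $\square$

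The next lemma is a case of the classical comparison of coefficients of variation under the star order; see [3].

**Lemma A.1 (Comparison with the uniform law).** *Let $V$ be square integrable, and suppose that $\mathbb P(V\le\alpha z)\ge\alpha\,\mathbb P(V\le z)$ for all $z\ge0$ and $\alpha\in(0,1)$. Then $\mathbb EV\le\sqrt{3\operatorname{Var}V}$. The hypothesis holds if $V\geq0$ has a nonincreasing density on $(0,\infty)$.*

**Proof.** Replacing $V$ by $[V]^+$ preserves the hypothesis, does not decrease the mean, and does not increase the variance. So assume $V\ge0$, with quantile function $Q$. The hypothesis implies that $Q(q)/q$ is nondecreasing. Since $\int_0^1q(q-\frac23)\,dq=0$, it follows that $\int_0^1(q-\frac23)Q(q)\,dq\ge0$. By Cauchy–Schwarz,

$$
\tfrac23\,\mathbb EV\le\int_0^1qQ(q)\,dq\le\sqrt{\mathbb EV^2/3},
$$

which rearranges to the claim. The last assertion follows from concavity of the distribution function on $[0,\infty)$. $\square$

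**Proof of Proposition 4.3.** We use two published facts. Marginals of log-concave functions are log-concave [17]. A mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean [10].

Assume that $\nu$ is isotropic. Let $\Omega$ be the interior of its support, and let $\pi$ be its log-concave density, set to zero outside $\Omega$. Consider any unit vector $u$ with $h=\sup_{x\in\Omega}u^\top x>\sqrt3$. Fix $t\in(\sqrt3,h)$. The density $g$ of $Z=u^\top X$ is nonincreasing on $[t,\infty)$.

Let $\ell(x)=w^\top x-b$ define the surrogate of $H_{u,t}$. Since $\mathrm{FA}=0$ and $\Omega$ is open, $\ell\le0$ on $\Omega\cap\{u^\top x\le t\}$. The function

$$
\Gamma(\zeta,z)=\int_{\{u^\top x=t+\zeta\}}\pi(x)\,\mathbf 1_{\ell(x)\le z}\,dx
$$

is log-concave, and $\Gamma(0,0)=g(t)\ge\Gamma(\zeta,z)$ for $\zeta\ge0$. Hence, for $\alpha\in(0,1)$,

$$
\Gamma(\alpha\zeta,\alpha z)\ge\Gamma(0,0)^{1-\alpha}\,\Gamma(\zeta,z)^\alpha\ge\Gamma(\zeta,z).
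$$

Integrating over $\zeta>0$ shows that $\ell(X)$, given $Z\ge t$, satisfies Lemma A.1. Thus $\mathrm{Co}\le\sqrt3$. Testing the maximum in (2) with $u$ gives

$$
e_++e_-\le\sqrt3\,(s_++\lambda s_-).
$$

Let $t\uparrow h$. Then $e_++e_-\ge t$ and $s_-\to1$. By log-concavity, $\mathbb P(Z\ge t+z\mid Z\ge t)\le\mathbb P(Z\ge z\mid Z\ge0)$ for $z\geq0$, so $s_+$ stays bounded. This forces $h<\infty$. Then $s_+\to0$, and $h\le\sqrt3\lambda$.

The support is therefore bounded in every direction. Since $\mathbb E\|X\|^2=d$, some direction has $h\ge\sqrt d>\sqrt3$. Hence $\lambda^2\ge d/3$. $\square$

### A.4. Proofs of Section 5

Let $n=d+2\ge5$, and let $\nu$ be uniform on the ball of radius $\sqrt n$ about the origin. This sampler is isotropic, and $Z$ has the density (4). Write $T(z)=\mathbb P(Z\ge z)$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants only.

**Lemma A.2 (Cap estimates).** *Let $|t|<\sqrt n$, $\delta=1-t^2/n$ and $p=T(|t|)$. Let $\mu_y^0,\Sigma_y^0$ be the class moments of $H_{u,t}$.*

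1. *We have $g(t)\le\delta^{(d-1)/2}$ and $p\le\frac12\delta^{(d+1)/2}\le\frac12e^{-2t^2/5}$. For $z\ge0$, we have $T(|t|+z)\le p\,e^{-2z^2/5}$.*
2. *Each $\mu_y^0$ is parallel to $u$, and $\Sigma_y^0=s_y^2uu^\top+\sigma_y^2(I-uu^\top)$ with $\delta/2\le\sigma_y^2\le2$.*
3. *We have $\delta/(1+|t|)\lesssim s_y\le\min\{1,e_y\}$ and $e_++e_-\gtrsim1$. If $t>0$, then $e_+\le\delta/t$.*

**Proof.** By symmetry, assume $t\ge0$.

(1) On $[-1,1]$ we have $g\ge g(0)/2$, so $g(0)\le1$. With $\bar t=t/\sqrt n$, the substitution $x=(\bar t+z)/(1+\bar tz)$ gives

$$
\int_{\bar t}^1(1-x^2)^{(d-1)/2}dx=\delta^{(d+1)/2}\int_0^1\frac{(1-z^2)^{(d-1)/2}}{(1+\bar tz)^{d+1}}\,dz.
$$

This proves the bounds on $p$, because $(d+1)/(2n)\ge2/5$. Log-concavity of $T$ gives $T(t+z)\le2p\,T(z)$, which proves the last bound.

(2) The form of the moments follows from symmetry. Given $Z$, an orthogonal coordinate has variance $(n-Z^2)/(n-1)\le2$. By (5) and (6), $\sigma_+^2=\delta-te_+/n$ and $te_+\le\delta$. The same identities at $-t$ give $\sigma_-^2=\delta+te_-/n$.

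(3) Proposition 3.2 gives $s_y\le\min\{1,e_y\}$. Then (6) gives $e_+\le1$ and $te_+\le\delta\le2e_+(1+t)$. Lemma A.1 gives $s_+\ge e_+/\sqrt3$. The density of $Z$ given $Z<t$ is at most $2$, so $e_-\ge s_-\gtrsim1$. $\square$

**Proof of Theorem 5.1(1).** We prove the following claim, for a small absolute constant $\varepsilon_0>0$:

> If $0<\varepsilon\le\varepsilon_0$, and $H=H_{u,t}$ satisfies $p=T(|t|)>0$ and $\nu(S\triangle H)\le\varepsilon p$, then $\nu(H_\theta\setminus H)\lesssim\varepsilon$.

This suffices. If $2\,\mathrm{NL}(f)<\varepsilon\le\varepsilon_0$, some $H$ has $\nu(S\triangle H)\le\frac\varepsilon2\min_yp_y$. It follows that $p\ge\frac12\min_yp_y$, so the claim gives

$$
\mathrm{FA}(f)\le\nu(H_\theta\setminus H)+\varepsilon p\lesssim\varepsilon.
$$

Now let $\varepsilon\downarrow2\,\mathrm{NL}(f)$. When $\mathrm{NL}(f)\ge\varepsilon_0/2$, the theorem is trivial.

Below, $e_y,s_y,\mu_y^0,\Sigma_y^0$ refer to $H$, whereas $\mu_y,\Sigma_y,a$ refer to $S$. Write $\tilde s_y(w)=\sqrt{w^\top\Sigma_yw}$, and set

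$$
\delta=1-\frac{t^2}{n},\qquad\Lambda=\min\Big\{n,\ t^2+\log\frac1\varepsilon\Big\},\qquad\xi=\frac{\varepsilon\Lambda^2}{\delta^2}.
$$

Note that $\Lambda\ge\max\{1,t^2\}$ and $\lambda\ge\lambda_n\ge\sqrt{n/2}$.

*Step 1: perturbation of the moments.* Let $v$ be a unit vector, and let $\nu(E)\le\eta p$ with $0<\eta\le1$. Put $V=[\,|v^\top X|-|t|\,]^+$. By Lemma A.2(1),

$$
\mathbb E[V^2\mathbf 1_E]\le\int_0^\infty\min\{\eta p,\ 2p\,e^{-2z/5}\}\,dz\lesssim\eta p\log(e/\eta).
$$

Since also $\|X\|^2\le n$, we obtain

$$
\mathbb E[(v^\top X)^2\mathbf 1_E]\lesssim\eta p\,\min\{n,\ t^2+\log(e/\eta)\}.\tag{7}
$$

With $\eta=1$, this shows that the smaller class of $H$ has conditional second moments $O(\Lambda)$ in every direction. For the larger class they are at most $2$.

With $E=S\triangle H$, the bound (7) is $O(\varepsilon p\Lambda)$, and Cauchy–Schwarz gives $\mathbb E[|v^\top X|\mathbf 1_E]\lesssim\varepsilon p\sqrt\Lambda$. Each class probability changes by a factor in $[1-\varepsilon,1+\varepsilon]$. Consequently,

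$$
\|\mu_y-\mu_y^0\|\lesssim\varepsilon\sqrt\Lambda,\qquad\|\Sigma_y-\Sigma_y^0\|\lesssim\varepsilon\Lambda.\tag{8}
$$

*Step 2: the surrogate when $\xi$ is small.* We show that if $\xi\le c_1$, for a small absolute $c_1$, then the slope can be scaled to $w=u+v$ with $v\perp u$, and

$$
\|v\|\lesssim\frac{\xi\delta}{\Lambda},\qquad b-t=(1-Q)N,\qquad Q=\frac{L(t)}{\lambda}\big(1+O(\xi)\big),\qquad\frac{\delta}{1+|t|}\lesssim N\lesssim e_+.\tag{9}
$$

First take $\|w\|=1$. Stationarity in (1) gives $Mw=\omega a$, where $\omega>0$ and $M$ is a convex combination of $\Sigma_+$ and $\Sigma_-$. Let $M^0$ be the same combination of $\Sigma_+^0$ and $\Sigma_-^0$. By (8) and Lemma A.2, $\|M\|\lesssim1$ and $\|a\|\gtrsim1$, so $\omega\lesssim1$. With $P=I-uu^\top$, we get

$$
\tfrac\delta2\|Pw\|\le\|PM^0w\|\le\|M^0-M\|+\omega\|Pa\|\lesssim\varepsilon\Lambda.
$$

Thus $\|Pw\|\lesssim\xi\delta/\Lambda$, and $|u^\top w|$ is close to one. Since $a^\top w>0$ and $a=(e_++e_-)u+O(\xi)$, the sign of $u^\top w$ is positive. Rescaling gives the first part of (9).

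Put $\tilde e_y=y(w^\top\mu_y-t)$ and $\tilde s_y=\tilde s_y(w)$. By (8) and Lemma A.2(2),

$$
\tilde e_y=e_y+O(\varepsilon\sqrt\Lambda),\qquad\tilde s_y^2=s_y^2+O(\|v\|^2+\varepsilon\Lambda).
$$

Both relative errors are $O(\xi)$, because $e_y\ge s_y\gtrsim\delta/\sqrt\Lambda$. Formula (1) gives $b-t=(1-Q)N$ with

$$
Q=\frac{\tilde s_+\tilde e_-}{\lambda\tilde s_-\tilde e_+},\qquad N=\frac{\lambda\tilde s_-\tilde e_+}{\tilde s_++\lambda\tilde s_-}.
$$

Clearly $N\le\tilde e_+$. Since $\lambda\ge1$ and $e_+\ge s_+$, we also have $N\gtrsim\min\{s_+,s_-\}$. This proves (9). In this normalization,

$$
x\in H_\theta\setminus H\quad\Longrightarrow\quad b-v^\top x\le u^\top x<t.\tag{10}
$$

*Step 3: the surrogate when the favorable class is rare.* Suppose that $t\ge1$, $\Lambda\le2t^2$, and $\gamma:=\delta/t+\sqrt\varepsilon\le c_2$, for a small absolute $c_2$. We show that

$$
\nu(H_\theta)\le T(t'),\qquad\text{where }t'=t(1-C_1\gamma)\ge t/2\tag{11}
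$$

and $C_1$ is absolute.

We have $\nu(S)\le(1+\varepsilon)p\le3/4$. Applying (7) to $H$ and to $S\setminus H$ gives $\|\mathbb E[XX^\top\mathbf 1_S]\|\lesssim pt^2$. Lemma A.2(1) gives $p\le\delta e^{-t^2/5}$. Since $\nu$ is isotropic,

$$
\|\mu_-\|+\|\Sigma_--I\|\lesssim pt^2\lesssim\delta/t\le\gamma.
$$

By (8) and Lemma A.2(3),

$$
u^\top\mu_+\ge t\big(1-O(\varepsilon)\big),\qquad\tilde s_+(u)\lesssim\delta/t+t\sqrt\varepsilon\le t\gamma\lesssim\lambda\gamma.
$$

Testing the maximum in (2) with $u$ now gives

$$
\mathrm{Va}\ge\frac{a^\top u}{\tilde s_+(u)/\lambda+\tilde s_-(u)}\ge t\big(1-O(\gamma)\big).
$$

For $\|w\|=1$, we conclude that $b=w^\top\mu_-+\mathrm{Va}\cdot\tilde s_-(w)\ge t(1-O(\gamma))$. This proves (11).

*Step 4: conclusion.* After fixing $c_1$ and $c_2$, we choose a small absolute $\delta_0\le1/4$, and then $\varepsilon_0$. The following four cases are exhaustive.

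*Case 1: $\delta>\delta_0$ and $t^2<10\log(1/\varepsilon)$.* Put $t_n=\sqrt{(1-\delta_0)n}$. Proposition 3.2 gives

$$
\frac{L(t)}{\lambda}\le\frac{L(t_n)}{\lambda_n}\le\frac{K_n(-t_n)}{\sqrt n}<1.
$$

As $n\to\infty$, the mean and variance of $Z$ given $Z<t_n$ tend to $0$ and $1$, by Lemma A.2(1). The last ratio therefore tends to $\sqrt{1-\delta_0}$, and its supremum over $n\ge5$ is less than one.

Moreover, $\Lambda\le11\log(1/\varepsilon)$, so $\xi$ is as small as we wish once $\varepsilon_0$ is small. By (9),

$$
b-t\gtrsim\frac1{1+|t|},\qquad\|v\|\lesssim\varepsilon\log\frac1\varepsilon.\tag{12}
$$

By (10) and Chebyshev's inequality,

$$
\nu(H_\theta\setminus H)\le\mathbb P(v^\top X>b-t)\le\frac{\|v\|^2}{(b-t)^2}\lesssim\varepsilon^2\log^3\frac1\varepsilon\lesssim\varepsilon.
$$

*Case 2: $t^2\ge10\log(1/\varepsilon)$.* If $t<0$, then $\nu(H_\theta\setminus H)\le p\le\varepsilon$. If $t>0$, Step 3 applies for small $\varepsilon_0$ and gives $\nu(H_\theta)\le e^{-t^2/10}\le\varepsilon$.

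*Case 3: $\delta\le\delta_0$ and $\xi\le c_1$.* Here $n/2\le t^2\le\Lambda\le n$. By (9), $|v^\top x|\lesssim\xi\delta/\sqrt n$ throughout the ball.

If $t<0$, then $L(t)/\lambda\le\sqrt{2/5}$, so $b-t\gtrsim\delta/\sqrt n$. For small $c_1$, independently of $\delta_0$, no point of the ball satisfies the inequalities in (10).

If $t>0$, then $Q\le1+O(\xi)$ and $N\lesssim\delta/\sqrt n$. By (10), within the ball, $H_\theta\setminus H$ lies in a slab of width $O(\xi\delta/\sqrt n)$ ending at $u^\top x=t$. For small $c_1$, we have $1-(u^\top x)^2/n\le2\delta$ on this slab. Hence

$$
\nu(H_\theta\setminus H)\lesssim\xi\delta\,(2\delta)^{(d-1)/2}\lesssim\varepsilon n^2\,2^{-(d-3)/2}\lesssim\varepsilon.
$$

*Case 4: $\delta\le\delta_0$ and $\xi>c_1$.* Now $\delta^2\lesssim\varepsilon n^2$. If $t<0$, put $\delta'=\delta$ and use $\nu(H_\theta\setminus H)\le p$. If $t>0$, Step 3 applies, and we put $\delta'=1-t'^2/n\lesssim\delta+\sqrt\varepsilon$.

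In both cases $\delta'^2\lesssim\varepsilon n^2$, and $\delta'\le1/2$ for small $\delta_0$ and $\varepsilon_0$. By Lemma A.2(1),

$$
\nu(H_\theta\setminus H)\le\delta'^{\,(d+1)/2}\le\delta'^2\,2^{-(d-3)/2}\lesssim\varepsilon.
$$

The claim follows. $\square$

**Proof of Theorem 5.1(2).** Let $u$ be the first coordinate vector. Since $\lambda<\lambda_n$, Proposition 3.2 provides $t\in(0,\sqrt n)$ with $L(t)>\lambda$. The surrogate of $H_{u,t}$ is then $H_{u,b_0}$ with $b_0<t$.

Choose a prototype $x_1\in H_{u,t}$ that is not parallel to $u$. Let $x_0$ be a negative multiple of $x_1$ with $u^\top x_0<b_0$. Let $C_k$ be the closed circular cone with apex $0$, axis through $x_1$ and half-angle $1/k$. Define $f_k$ by $S_k=H_{u,t}\cup C_k$. Along the segment from $x_0$ to $x_1$, the label changes only at the origin, so the line search returns the center of the ball.

Since $\nu(C_k)\to0$, we have $\mathrm{NL}(f_k)\to0$, and the class moments converge to those of $H_{u,t}$. By continuity, the surrogates converge to $(u,b_0)$. Therefore

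$$
\mathrm{FA}(f_k)\to\mathbb P(b_0\le Z<t)>0.
$$

Both projections of $x_0$ converge to $\bar x=x_0+(b_0-u^\top x_0)u$. This point lies outside $H_{u,t}$ and off the line spanned by $x_1$. A fixed neighborhood of $\bar x$ is thus disjoint from $S_k$ for large $k$. $\square$

**Proof of Corollary 5.2.** Normalize $r=\sqrt n$ and set $\varepsilon=4c/(\sqrt d\log d)$. Since $p\ge1/4$, we have $\nu(S\triangle H_{u,t})\le\varepsilon p$. Lemma A.2(1) gives $\delta\ge2^{-1/2}$ and $t^2\le2$. For small $c$, Case 1 above applies.

By (12), $b-t\ge c_3$ for an absolute $c_3>0$, and $|v^\top x|\lesssim\sqrt n\,\varepsilon\log(1/\varepsilon)$ on the ball. The latter bound tends to zero with $c$, uniformly in $d\ge3$. For small $c$, every approved point of the ball therefore satisfies

$$
u^\top x\ge b-v^\top x\ge t+c_3/2\ge t+cr/\sqrt d.\qquad\square
$$
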